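\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{The Exact Order of the $\chi^{2}$-Approximation\\ for Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under independence, Pearson's statistic and the $G^2$-statistic (mutual information) of a $k\times\ell$ table have the same $\chi^2$-limit with $d=(k-1)(\ell-1)$ degrees of freedom. We determine the exact order of the approximation error for every shape of table and every smooth $f$-divergence. For a multinomial sample of size $N$, with cell probabilities bounded away from zero, the worst-case Kolmogorov distance has order $N^{-1/2}$ for $d=1$, order $N^{-3/4}$ for $d=2$, and order $N^{-1}$ for $d\geq3$. For goodness of fit the case $d=2$ is a version of the Gauss circle problem. For independence it can be solved because the random margins average out most of the lattice error. We also prove that the formal expansion to order $1/N$ is valid under all null hypotheses if and only if $d\geq4$. For these tables this decides which statistic is closer to its limit. Pearson's statistic is asymptotically closer than $G^2$ under every null hypothesis. After Williams' correction $G^2$ is closer by a power of $N$, and no such correction exists for Pearson's statistic.
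\end{abstract}

\section{Closeness to the $\chi^2$-distribution}

A sample of size $N$ is classified by two features, which gives counts $(X_{ij})$ in $k$ rows and $\ell$ columns, $2\leq k\leq\ell$. Under the hypothesis of independence the counts are multinomial with cell probabilities $s_it_j$, where $s$ and $t$ are probability vectors with positive entries. The row sums $R_i$ and the column sums $S_j$ give the estimates $\hat s_i=R_i/N$, $\hat t_j=S_j/N$ and $\hat q_{ij}=\hat s_i\hat t_j$. The vectors $\hat s$ and $\hat t$ are independent.

Let $f$ be convex on $(0,\infty)$ and infinitely differentiable near $1$, with $f(1)=f'(1)=0$ and $f''(1)=1$, and put $f(0)=f(0+)$. The $f$-divergence statistic is
\[
T_f=2N\sum_{i,j}\hat q_{ij}\,f\Big(\frac{X_{ij}}{N\hat q_{ij}}\Big),
\]
with $T_f=0$ if a margin vanishes. The choice $f(u)=(u-1)^2/2$ gives Pearson's statistic $\chi^2$. The choice $f(u)=u\ln u-u+1$ gives $G^2$, which is $2N$ times the empirical mutual information. Let $F_\nu$ and $g_\nu$ be the distribution function and the density of the $\chi^2$-distribution with $\nu$ degrees of freedom. With $d=(k-1)(\ell-1)$, the largest error made in a tail probability by using the limit distribution is
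\[
\Delta_N(T)=\sup_x|\Pr(T\leq x)-F_d(x)|.
\]

Harremo\"es \cite{H14}, continuing work with Tusn\'ady \cite{HT12}, asked which of $\chi^2$ and $G^2$ is closer to the limit. For $d=1$ he gave evidence in favor of $G^2$. For larger tables his simulations pointed in both directions, and he left the question open. To answer it in terms of $\Delta_N$ one must show that the discreteness of the counts contributes less than $1/N$.

Most work on this difficulty concerns goodness of fit to a simple hypothesis. For Pearson's statistic the error is then $O(N^{-d/(d+1)})$ \cite{Esseen,Yarnold}. G\"otze and Ulyanov \cite{GU} obtained $O(1/N)$ for $d\geq5$, using that the statistic is a quadratic form. For $G^2$ and the other power divergences the bounds stemming from \cite{SF,UZ} are surveyed in \cite{PU}. They have exponent $50/73$ for $d=2$ and an exponent below $1$ for every $d$. The order $1/N$ is known for smooth test functions \cite{Gaunt}.

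In a test of independence not even Pearson's statistic is a quadratic form in the counts. Williams \cite{Williams} computed the Bartlett factor of $G^2$, and Taneichi and Sekiya \cite{TS} derived expansions for $f$-divergences by treating the counts as continuous. Such calculations do not control the lattice error, and the numerical study \cite{FJ} questioned whether Bartlett factors improve the order of approximation for discrete data. We know of no earlier determination of the order of $\Delta_N$ for a table larger than $2\times2$.

We write $h=N^{-1/2}$ and $e(x)=\exp(2\pi ix)$, and $\|x\|$ is the distance from a number or vector $x$ to the nearest integer point. For a fixed $0<\delta<1/\ell$, let $\Omega_\delta$ be the set of pairs $(s,t)$ with all entries at least $\delta$. The null hypothesis lies in $\Omega_\delta$, and $N$ is large. The notation $A\ll B$ means $|A|\leq CB$, and $A\asymp B$ means $A\ll B\ll A$. Constants $c,C>0$ may depend on $k,\ell,f,\delta$, on auxiliary exponents and on orders of derivatives. A quantity is \emph{negligible} if it is $O(N^{-B})$ for every $B$.

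Section \ref{sec:order} states the main theorems, and Section \ref{sec:compare} uses them to compare the two statistics. Section \ref{sec:given} treats tables with given margins, and Section \ref{sec:average} averages over the margins. After a discussion, an appendix supplies the remaining proofs.

\section{The exact order}\label{sec:order}

Call $(s,t)$ a \emph{coprime pair} if $us$ and $vt$ are integer vectors for some coprime positive integers $u,v$. Such pairs are dense. Constants in lower bounds for a coprime pair may depend on the pair.

\begin{thm}\label{thm:order}
(a) Uniformly on $\Omega_\delta$,
\[
N^{-1}\ll\Delta_N(T_f)\ll N^{-\min\{d+1,\,4\}/4}.
\]
(b) For every coprime pair, $\Delta_N(T_f)\gg N^{-(d+1)/4}$.

\noindent(c) If $d\leq2$, then $\Delta_N(T_f)=N^{-1+o(1)}$ for almost every $s$ and every $t$.
\end{thm}

In particular
\[
\sup_{\Omega_\delta}\Delta_N(T_f)\asymp
\begin{cases}
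N^{-1/2}&\text{for $2\times2$ tables,}\\
N^{-3/4}&\text{for $2\times3$ tables,}\\
N^{-1}&\text{for all larger tables.}
\end{cases}
\]

To describe the term of order $1/N$, put $s^*=\sum1/s_i$, $t^*=\sum1/t_j$ and
\begin{align*}
A_0&=(s^*-1)(t^*-1),&A_1&=(s^*-2k+1)(t^*-2\ell+1),\\
A_2&=(s^*-3k+2)(t^*-3\ell+2),&A_3&=(s^*-k^2)(t^*-\ell^2).
\end{align*}
Since $s^*\geq k^2$ and $t^*\geq\ell^2$, we have $A_0>A_1>A_2\geq A_3\geq0$. Let $\alpha=f'''(1)+1$ and $\beta=f^{(4)}(1)-2$. Thus $(\alpha,\beta)$ equals $(0,0)$ for $G^2$ and $(1,-2)$ for $\chi^2$. Define
\[
c_1=2A_0,\qquad c_3=\alpha^2(2A_2+3A_3),\qquad c_2=4\alpha A_2+3\beta A_1-c_3,
\]
\[
\Psi_N(x)=F_d(x)-\frac{c_1g_{d+2}(x)+c_2g_{d+4}(x)+c_3g_{d+6}(x)}{12N},
\qquad
\mathcal E_N=\sup_x|\Pr(T_f\leq x)-\Psi_N(x)|.
\]
This is a formal expansion of the kind studied in \cite{TS}. The next theorem says when it is correct.

\begin{thm}\label{thm:exp}
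(a) If $d\geq4$ and $0<\gamma<1/(d+5)$, then $\mathcal E_N\ll N^{-1-\gamma}$ uniformly on $\Omega_\delta$.

\noindent(b) For every $d$ and every coprime pair, $\mathcal E_N\gg N^{-(d+1)/4}$.

\noindent Hence $\mathcal E_N=o(1/N)$ under all null hypotheses if and only if $d\geq4$.
\end{thm}

\section{Mutual information versus Pearson's statistic}\label{sec:compare}

\begin{cor}\label{cor:compare}
If $d\geq4$, then under every null hypothesis
\[
0<\lim_{N\to\infty}N\Delta_N(\chi^2)<\lim_{N\to\infty}N\Delta_N(G^2)=\frac{A_0}{6}\,g_{d+2}(d).
\]
\end{cor}

This agrees with the numerical findings of Larntz \cite{Larntz}. The ranking is reversed if the statistics may be rescaled. For a smooth function $b$ of $(s,t)$ put $T_f^b=T_f/(1+b(\hat s,\hat t)/N)$, with value $0$ if a margin vanishes or the denominator is not positive. Williams' correction is $b=A_0/(6d)$.

\begin{cor}\label{cor:williams}
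We have $\Delta_N(T_f^b)=o(1/N)$ under all null hypotheses if and only if
\[
d\geq4,\qquad\alpha=\beta=0,\qquad b=A_0/(6d).
\]
In that case $\Delta_N(T^b_f)\ll N^{-1-\gamma}$ for every $\gamma<1/(d+5)$. For Pearson's statistic and $d\geq4$, the limit of $N\Delta_N(T_f^b)$ is positive for every $b$ and every null hypothesis.
\end{cor}

\begin{IEEEproof}
The proof of Theorem \ref{thm:order}(b) also covers $T_f^b$, which excludes $d\leq3$. Let $d\geq4$. Outside an event of negligible probability, $|b(\hat s,\hat t)-b(s,t)|\leq N^{-1/3}$. Apply Theorem \ref{thm:exp}(a) at the two points $x(1+(b(s,t)\pm N^{-1/3})/N)$ and use $xg_d(x)=d\,g_{d+2}(x)$. It follows that Theorem \ref{thm:exp}(a) holds for $T_f^b$ with $c_1$ replaced by $c_1-12d\,b(s,t)$.

The three densities in $\Psi_N$ are linearly independent. So the term of order $1/N$ vanishes exactly when $b=A_0/(6d)$ and $c_2=c_3=0$. If neither $s$ nor $t$ is uniform, then $A_3>0$, and $c_2=c_3=0$ is equivalent to $\alpha=\beta=0$. For Pearson's statistic, $c_3=0$ forces $A_2=0$, and then $c_2=-6A_1\neq0$.
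\end{IEEEproof}

\begin{example}
For the $3\times3$ table with uniform $s$ and $t$ we have $(A_0,A_1,A_2,A_3)=(64,16,4,0)$. The limits in Corollary \ref{cor:compare} are about $0.89$ for $\chi^2$ and $1.44$ for $G^2$. After Williams' correction the error of $G^2$ lies between $cN^{-5/4}$, at coprime pairs, and $N^{-10/9+o(1)}$.
\end{example}

\section{Tables with given margins}\label{sec:given}

Let $V$ be the space of real $k\times\ell$ matrices with zero margins. We identify $V$ with $\mathbb R^d$ by deleting the last row and column, and for $m\in\mathbb R^d$ we write $\langle m,z\rangle=\sum_{i<k,\,j<\ell}m_{ij}z_{ij}$. A table with margins $N\hat s,N\hat t$ has the form $X=N\hat q+z/h$ with $z\in V$. We denote its statistic by $T(z)$.

Fix a smooth function $\zeta:V\to[0,1]$ that equals $1$ near $0$ and has sufficiently small support. For real $z$ and $(\hat s,\hat t)\in\Omega_{\delta/2}$ put
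\[
w(z)=h^{-d}\zeta(hz)\,\frac{\prod_i\Gamma(N\hat s_i+1)\prod_j\Gamma(N\hat t_j+1)}{N!\,\prod_{i,j}\Gamma(N\hat q_{ij}+z_{ij}/h+1)} .
\]
Where $\zeta(hz)=1$, the conditional probability of a table given its margins is $h^dw(z)$.

\begin{lem}\label{lem:cont}
The function $w$ and each of its partial derivatives in $(z,\hat s,\hat t)$ are $\ll\exp(-c|z|^2)$. The image of the measure $w(z)\,dz$ under $T$ differs by $O(h^3)$ in total variation from $d\Psi_N$, with coefficients evaluated at $(\hat s,\hat t)$.
\end{lem}

Fix also a smooth function $\zeta_0$ with values in $[0,1]$, supported in $\Omega_{\delta/2}$ and equal to $1$ on $\Omega_{3\delta/4}$. For $m\in\mathbb Z^d$ define
\[
I_m(y)=E\Big[\zeta_0(\hat s,\hat t)\,e(N\langle m,\hat q\rangle)\int_{T(z)\leq y^2}w(z)\,e(\langle m,z\rangle/h)\,dz\Big].
\]
The terms with $m\neq0$ make up the lattice error.

\begin{lem}\label{lem:smooth}
Let $N^{-5/4}\leq\eta\leq h$, $0<\varepsilon<1/4$ and $M_1=N^\varepsilon h/\eta$. Then
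\[
\mathcal E_N\ll\eta+\sup_{0<y\leq2\ln N}\ \sum_{0<|m|\leq M_1}|I_m(y)|.
\]
\end{lem}

\section{Averaging over the margins}\label{sec:average}

Poisson summation and stationary phase are the classical tools for counting lattice points in convex bodies \cite{Hlawka,Herz}. Kendall \cite{Kendall} observed that the error is much easier to estimate after a uniform random translation of the body. Here the margins translate the body, and they also deform it slightly. The translations are far from uniform, and for tables with two rows we need the deformation as well.

Let $0<y\leq2\ln N$ and $\kappa=hy$. Then $\{z:T(z)\leq y^2\}=yK$, where
\[
K=\Big\{v\in V:\ \frac{2}{\kappa^2}\sum_{i,j}\hat q_{ij}f\Big(1+\frac{\kappa v_{ij}}{\hat q_{ij}}\Big)\leq1\Big\}.
\]
The defining function extends smoothly to $\kappa=0$, where it equals $\sum v_{ij}^2/\hat q_{ij}$. For small $\kappa$ the sets $K$ therefore form a smooth family of convex bodies with positive curvature. The support function $H(m;\kappa,\hat s,\hat t)=\max_{v\in K}\langle m,v\rangle$ is homogeneous of degree one in $m$, and it is smooth in all variables for $m\neq0$.

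We use the first $k-1$ and $\ell-1$ entries as coordinates for the margins, and define
\[
\Theta(m,\hat s,\hat t)=\langle m,\hat q\rangle+\kappa H(m;\kappa,\hat s,\hat t),
\qquad
\omega(m,\hat s)=\nabla_{\hat t}\,\Theta(m,\hat s,\hat t)\big|_{\hat t=t}\in\mathbb R^{\ell-1}.
\]
Consider a block of frequencies $M\leq|m|<2M$ with $1\leq M\leq N$. Put
\[
\mu=h+h^2M,\qquad p=M^{-1}+h^2M,\qquad
\pi_\lambda(m)=\Pr\big(\min_i\hat s_i\geq\delta/2,\ \|\omega(m,\hat s)\|\leq\lambda\mu\big).
\]
Note that $\mu\ll p\ll1$ and $Mp\asymp(1+hM)^2$. The first lemma says that a frequency survives the average over the column sums only if $\omega$ is close to an integer point. The second says that this is rare.

\begin{lem}\label{lem:res}
For every $B>0$ and every $m$ in the block,
\[
I_m(y)\ll\Big(\frac hM\Big)^{\frac{d+1}2}y^{\frac{d-1}2}\exp(-cy^2)\sum_{\lambda=1,2,4,\dots}\frac{\pi_\lambda(m)+\pi_\lambda(-m)}{\lambda^{B}}+\Big(\frac hM\Big)^B .
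\]
\end{lem}

\begin{lem}\label{lem:count}
Let $\lambda\geq1$ and $\Lambda=\lambda(1+y)^2$, and let $m$ range over the block.

\noindent(a) For every table, $\pi_\lambda(m)\ll\lambda p$.

\noindent(b) If $k\geq3$, then $\sum_m\pi_\lambda(m)\ll\Lambda^2M^dp^2\ln N$.

\noindent(c) If $k=2$ and $d\geq3$, then $\sum_m\pi_\lambda(m)\ll\Lambda^d(1+y^{-1/2})^{d-2}M^dp^{d/2}\ln(2M)$.
\end{lem}

\begin{IEEEproof}[Proof of the upper bounds in Theorems \ref{thm:order}(a) and \ref{thm:exp}(a)]
Take $B$ large in Lemma \ref{lem:res}. The factor $y^{(d-1)/2}\exp(-cy^2)$ absorbs all dependence on $y$ in Lemma \ref{lem:count}. Uniformly in $y$ we obtain
\begin{equation}\label{eq:block}
\sum_{M\leq|m|<2M}|I_m(y)|\ll h^{\frac{d+1}2}M^{\frac{d-1}2}\cdot
\begin{cases}
p,&d\leq2,\\
p^{3/2}\ln(2M),&d=3,\\
p^2\ln N,&d\geq4.
\end{cases}
\end{equation}
We sum over the powers of two $M\leq M_1$ and apply Lemma \ref{lem:smooth} with a small $\varepsilon$.

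For $d\leq2$ take $\eta=h^{(d+1)/2}$. Then $M_1\leq1/h$, so $p\asymp1/M$. The sum of $M^{(d-3)/2}$ converges, and $\mathcal E_N\ll h^{(d+1)/2}$.

For $d=3$ take $\eta=1/N$, so that $M_1=N^{1/2+\varepsilon}$. The bound \eqref{eq:block} is $\ll N^{-1}(M^{-1/2}+M^{5/2}N^{-3/2})\ln(2M)$, which sums to $O(1/N)$.

For $d\geq4$ take $\eta=N^{-1-1/(d+5)}$, so that $M_1=N^{1/2+1/(d+5)+\varepsilon}$. The bound \eqref{eq:block} is
\[
\ll N^{-\frac{d+1}4}\big(M^{\frac{d-5}2}+M^{\frac{d+3}2}N^{-2}\big)\ln N .
\]
For $M\leq N^{1/2}$ this is $O(N^{-5/4}\ln N)$. For larger $M$ the second term dominates, and at $M=M_1$ it gives $N^{-1-1/(d+5)+O(\varepsilon)}$. This proves Theorem \ref{thm:exp}(a).

In all three cases $\Delta_N(T_f)\leq\mathcal E_N+O(1/N)$.
\end{IEEEproof}

\section{Discussion}

For $d\geq4$ the error of uncorrected mutual information is, to leading order, an error of scale. This is why $G^2$ loses to Pearson's statistic as it stands and wins after Williams' correction. For $d\leq3$ the lattice error is at least of order $1/N$ on a dense set of null hypotheses, and such a correction cannot remove it.

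Our results concern absolute errors under multinomial sampling. They do not conflict with the quantile plots in \cite{H14}, which favor $G^2$ far out in the tails with both margins fixed. Our method uses the randomness of the margins and does not give the exact order of the conditional error. We do not claim that the exponent $1+1/(d+5)$ is optimal. It also remains open whether $\mathcal E_N=o(1/N)$ for almost every null hypothesis when $d\leq2$.

\appendix

\section*{Proof of Corollary \ref{cor:compare}}

Put $\nu=d+2\geq6$ and $\bar g=\max g_\nu=g_{d+2}(d)$. By Theorem \ref{thm:exp}(a),
\[
\lim N\Delta_N(T_f)=\tfrac1{12}\max_x|c_1g_\nu+c_2g_{\nu+2}+c_3g_{\nu+4}|,
\]
which is positive because $c_1>0$. For $G^2$ it equals $A_0\bar g/6$. For $\chi^2$ we have $c_1+c_2+c_3=2A_0+4A_2-6A_1=12d$. The limit is then $(A_0/6)\max|\varphi_r|$, where
\[
\varphi_r=g_\nu-(1-a)g_{\nu+2}+r(g_{\nu+4}-g_{\nu+2}),\qquad a=\frac{6d}{A_0},\qquad r=\frac{2A_2+3A_3}{2A_0}.
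\]
Here $0\leq r\leq5/2$. Also $0<a\leq3/8$, since $A_0\geq d(k+1)(\ell+1)\geq16d$. By convexity in $r$ it suffices to show $|\varphi_r(x)|<\bar g$ for $x>0$ and $r\in\{0,5/2\}$.

We use $g_{\nu+2}(x)=xg_\nu(x)/\nu$, and $g_{\nu+2}\leq\bar g$, which holds because $g_{\nu+2}=g_\nu*g_2$. The case $r=0$ is immediate. Let $r=5/2$. With $u=x/\nu$,
\[
\varphi_r/g_\nu\geq1-\tfrac72u+\tfrac{15}8u^2\geq-\tfrac{19}{30}.
\]
For $x\leq\nu+2$ we have $g_{\nu+4}\leq g_{\nu+2}$, so $\varphi_r<g_\nu$. For $x=(\nu+2)(1+v)$ with $v\geq0$ we have $g_\nu\leq g_{\nu+2}$ and
\[
g_{\nu+2}(x)\leq\bar g\,(1+v)^{\nu/2}\exp(-(\nu+2)v/2)\leq\bar g\,(1+v)^3\exp(-4v).
\]
The function $v(1+v)^3\exp(-4v)$ is largest at $v=1/2$. Hence
\[
\varphi_r(x)\leq\big(a+\tfrac52v\big)g_{\nu+2}(x)\leq\big(\tfrac38+\tfrac52\cdot\tfrac{27}{16}\exp(-2)\big)\bar g<0.95\,\bar g .
\]

\section*{Proof of Lemma \ref{lem:cont}}

We drop the hats. Write $\ln\Gamma(x+1)=x\ln x-x+\frac12\ln(2\pi x)+\vartheta(x)$, where $\vartheta(x)=1/(12x)+O(x^{-3})$ and $\vartheta^{(j)}(x)\ll x^{-1-j}$. As in \cite[Theorem 1]{H14},
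\[
w(z)=\zeta(hz)\Big(\frac{\prod s_i\prod t_j}{(2\pi)^d\prod(q_{ij}+hz_{ij})}\Big)^{1/2}\exp\Big(-\frac{G^2}2+r\Big).
\]
The term $r$ collects the values of $\vartheta$. It has bounded derivatives, and
\[
r=\frac{h^2}{12}(s^*+t^*-1-s^*t^*)+O\big(h^3(1+|z|)\big)=-\frac{h^2A_0}{12}+O\big(h^3(1+|z|)\big).
\]
The function $h^2G^2$ is smooth in $(hz,s,t)$, with a nondegenerate minimum $0$ at $z=0$. On the support of $w$ we thus have $G^2\geq c|z|^2$, and all derivatives of $G^2$ are $O(1+|z|^2)$. This proves the first assertion.

By the Morse lemma with parameters there is a smooth change of variables from $hz$ to $hv$ such that $T=|v|^2$. Taylor expansion in $h$ shows that $w\,dz$ has, in the variable $v$, the density
\[
(2\pi)^{-d/2}\exp(-|v|^2/2)\big(1+hP_1(v)+h^2P_2(v)\big)+O\big(h^3\exp(-c|v|^2)\big),
\]
with polynomials $P_1$ odd and $P_2$ even. Integrate over spheres. Up to $O(h^3)$ in total variation, the image measure has density $g_d$ plus $h^2$ times a finite combination of the $g_{d+2j}$. We find the coefficients from the Laplace transform.

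As $h\to0$, the function $w$ tends to the centered Gaussian density with covariances $\Sigma^s_{ii'}\Sigma^t_{jj'}$, where $\Sigma^s=\operatorname{diag}(s)-ss^{\mathsf T}$. With sums over all cells, put
\[
Q=\sum\frac{z^2}{q},\quad L_1=\sum\frac zq,\quad L_2=\sum\frac{z^2}{q^2},\quad L_3=\sum\frac{z^3}{q^2},\quad L_4=\sum\frac{z^4}{q^3}.
\]
Then $T=Q+hf'''(1)L_3/3+h^2f^{(4)}(1)L_4/12+O(h^3|z|^5)$, and the same formula applies to $G^2$. For fixed $\theta\geq0$ put $u=1/(1+\theta)$. Expanding and rescaling $z$ by $\sqrt u$ gives
\[
\int w\exp(-\theta T/2)\,dz=u^{d/2}\big(1+h^2(uJ-A_0/12)\big)+O(h^3),
\]
\[
J=E\Big[\frac12\Big(\frac{1-\alpha(1-u)}6L_3-\frac{L_1}2\Big)^2+\frac{L_2}4-\frac{2+\beta(1-u)}{24}L_4\Big],
\]
where the expectation refers to the limiting Gaussian.

In Wick's formula each pairing factors into a sum over rows and a sum over columns. The row sums are
\[
\sum_i\frac{\Sigma^s_{ii}}{s_i^2}=s^*-k,\qquad
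\sum_i\frac{(\Sigma^s_{ii})^2}{s_i^3}=s^*-2k+1,\qquad
\sum_{i,i'}\frac{(\Sigma^s_{ii'})^3}{s_i^2s_{i'}^2}=s^*-3k+2,
\]
and $s^*-k^2$, the variance of $1/s_i$ under $s$, for pairings that link two cells once. Therefore
\[
EL_1^2=A_3,\quad EL_1L_3=3A_3,\quad EL_3^2=6A_2+9A_3,\quad EL_4=3A_1,
\]
\[
EL_2=(s^*-k)(t^*-\ell)=(A_0+3A_1-A_2)/3.
\]
It follows that $24J=2A_0-(1-u)(4\alpha A_2+3\beta A_1)+(1-u)^2c_3$, so
\begin{equation}\label{eq:laplace}
\int w\exp(-\theta T/2)\,dz=u^{d/2}\Big(1-\frac{(1-u)(c_1+c_2u+c_3u^2)}{24N}\Big)+O(h^3).
\end{equation}
Since $dF_\nu$ has transform $u^{\nu/2}$ and $F_\nu-F_{\nu+2}=2g_{\nu+2}$, the main term is the transform of $d\Psi_N$.

\section*{Proof of Lemma \ref{lem:smooth}}

Given the margins, $z$ ranges over $h(\mathbb Z^d-N\hat q)$. The cutoffs $\zeta_0$ and $\zeta$ both equal $1$ outside an event of exponentially small probability. Let $\Xi$ be a bounded smooth function on $[0,\infty)$ that is constant near $0$ and zero for large arguments. Poisson summation gives, up to a negligible error,
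\begin{equation}\label{eq:poisson}
E\,\Xi\big(\sqrt{T_f}\big)=\sum_{m\in\mathbb Z^d}E\Big[\zeta_0\,e(N\langle m,\hat q\rangle)\int\Xi\big(\sqrt{T(z)}\big)w(z)\,e(\langle m,z\rangle/h)\,dz\Big].
\end{equation}

Let $P(y)=\Pr(T_f\leq y^2)$, and let $\psi$ be a smooth probability density supported in $[-1,1]$. For $y\geq2\eta$ choose $\Xi(r)=\int1\{r\leq y+\eta u\}\psi(u)\,du$. The Morse coordinates show that the derivatives of $\Xi(\sqrt{T(z)})$ of order $j$ are $O(\eta^{-j})$. By integration by parts the $m$-th term is $O((\eta|m|/h)^{-B})$ for every $B$. The terms with $|m|>M_1$ therefore have a negligible sum. Thus the $\psi$-average of $P(y+\eta u)$ agrees, up to a negligible error, with that of $\sum_{|m|\leq M_1}I_m(y+\eta u)$.

Lemma \ref{lem:cont} and $E|\hat s-s|+E|\hat t-t|\ll h$ give $I_0(y)=\Psi_N(y^2)+O(h^3)$. By monotonicity $P(y)$ lies between the averages centered at $y-\eta$ and $y+\eta$. As $y\mapsto\Psi_N(y^2)$ is uniformly Lipschitz, the stated bound holds for $3\eta\leq y\leq\ln N$. It extends to the remaining $y$ by monotonicity of $P$, because $\Psi_N(y^2)$ is there within $O(\eta)$ of $0$ or $1$.

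\section*{Proof of Lemma \ref{lem:res}}

We use the classical formula for the Fourier transform of a convex body \cite{Hlawka,Herz}, in its form with a weight and parameters. Let $K\subset\mathbb R^d$ be a smooth convex body with positive curvature and support function $H$, and let $g$ be a smooth function. Suppose that both depend smoothly on a parameter in a compact set. Then for $\xi\neq0$,
\begin{equation}\label{eq:sp}
\int_Kg(v)\,e(\langle\xi,v\rangle)\,dv=|\xi|^{-\frac{d+1}2}\sum_\pm a_\pm\,e(\pm H(\pm\xi)).
\end{equation}
The amplitudes $a_\pm$ and each of their derivatives in the parameter are bounded, uniformly in $\xi$, by a constant times a $C^n$-norm of $g$ in $v$ and the parameter. As $|\xi|\to\infty$,
\begin{equation}\label{eq:lead}
a_+=\frac{g(v_+)}{2\pi\sqrt{\mathcal K(v_+)}}\,e\Big(-\frac{d+1}8\Big)+O(1/|\xi|),
\end{equation}
where $v_+$ maximizes $\langle\xi,v\rangle$ on $K$ and $\mathcal K$ is the Gauss curvature ($\mathcal K=1$ if $d=1$). For $|\xi|\geq1$ this is the divergence theorem followed by stationary phase with parameters on the boundary; see \cite[Section 7.7]{Hormander} and \cite[Sections 1.1--1.2]{Sogge}. For $|\xi|<1$ it is trivial with $a_-=0$.

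Substitute $z=yv$ and take $\xi=ym/h$. For $y\leq1$ use $g(v)=w(yv)$. For $y>1$ first split off $\zeta_1(z/y)w(z)$, where $\zeta_1$ is a fixed cutoff that equals $1$ near $0$ and is supported inside all the bodies $K$. This part contributes $O((h/M)^B)$ by integration by parts. All derivatives of the remaining part are $\ll\exp(-cy^2)$ by Lemma \ref{lem:cont}. In both cases
\[
I_m(y)=\Big(\frac h{|m|}\Big)^{\frac{d+1}2}y^{\frac{d-1}2}\sum_\pm E\big[\zeta_0\,a_\pm\,e(\pm N\Theta(\pm m,\hat s,\hat t))\big]+O\big((h/M)^B\big),
\]
where $a_\pm$ and their derivatives in $(\hat s,\hat t)$ are $\ll\exp(-cy^2)$.

The two signs are treated alike, so take the plus sign. Condition on $\hat s$ and regard the phase as a function of $S=N\hat t\in\mathbb Z^{\ell-1}$. Since $\langle m,\hat q\rangle$ is linear in $\hat t$,
\[
N\Theta(m,\hat s,S/N)=\text{const}+\omega\cdot S+\varrho(S),\qquad
\nabla\varrho\ll\frac{\kappa M|S-Nt|}N\leq y\mu\,h|S-Nt|.
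\]
The derivatives of $\varrho$ of order $j\geq2$ are $\ll\kappa MN^{1-j}\leq y\mu^j$.

Interpolate the multinomial probabilities of $S$ by the Gamma function. By Stirling's formula their derivatives of order $j$ are $\ll h^{\ell-1+j}\exp(-ch^2|S-Nt|^2)$ on the support of $\zeta_0$. The conditional expectation thus has the form $\sum_SU(S)e(\omega\cdot S)$, where the derivatives of $U$ of order $j$ are
\[
\ll\mu^jh^{\ell-1}\exp(-cy^2-ch^2|S-Nt|^2).
\]
Repeated summation by parts in a coordinate with the largest $\|\omega_j\|$ bounds this sum by a constant times $\exp(-cy^2)(1+\|\omega\|/\mu)^{-B}$. Finally take the expectation over $\hat s$ and split $\|\omega\|/\mu$ into dyadic ranges.

\section*{Proof of Lemma \ref{lem:count}}

Only row sums with $\min\hat s_i\geq\delta/2$ are counted. Their probabilities are $\ll h^{k-1}\exp(-ch^2|R-Ns|^2)$. It therefore suffices to prove the bounds when $(R_1,\dots,R_{k-1})$ is uniform on an arbitrary cube of side $\lceil1/h\rceil$. We use the following elementary count. If a smooth function $g$ satisfies $|g'|\asymp\theta$ on an interval of length $L$, then in this interval
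\begin{equation}\label{eq:elem}
\#\{n\in\mathbb Z:\|g(n)\|\leq\epsilon\}\ll(1+L\theta)(1+\epsilon/\theta).
\end{equation}

\emph{(a)} Choose $(i,j)$ with $|m_{ij}|\gg M$ and vary only the coordinate $R_i$. We have $\partial\omega_j/\partial R_i=(m_{ij}+O(\kappa M))/N$. Since $\mu N\geq M$, the count \eqref{eq:elem} gives
\[
\pi_\lambda(m)\ll h(1+hM)\,\lambda\mu N/M=\lambda(1+hM)^2/M\ll\lambda p.
\]

\emph{(b)} Here $\ell\geq k\geq3$. Vary only $(R_1,R_2)$. On the cube, $\kappa\nabla_{\hat t}H$ varies by $O(\kappa Mh)=O(y\mu)$. If two points both satisfy $\|\omega\|\leq\lambda\mu$, their difference $a\in\mathbb Z^2$ thus satisfies $|a|\ll1/h$ and
\begin{equation}\label{eq:diff}
\Big\|\frac{m_{1j}a_1+m_{2j}a_2}N\Big\|\leq C\Lambda\mu,\qquad j=1,2.
\end{equation}
So $\pi_\lambda(m)$ is $\ll h^2$ times the number of such $a$.

Fix $a\neq0$ and let $m$ be uniform on the integer points of $[-2M,2M]^d$. The two conditions \eqref{eq:diff} involve different columns of $m$ and are independent. Apply \eqref{eq:elem} to the entry that multiplies the larger coordinate of $a$. Each condition has probability
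\[
\ll\frac1M\Big(1+\frac{M|a|}N\Big)\Big(1+\frac{\Lambda\mu N}{|a|}\Big)\ll\frac{\Lambda p}{h|a|}.
\]
Including $a=0$ and using $h\leq p$, we get
\[
\sum_m\pi_\lambda(m)\ll h^2M^d\Big(1+\sum_{0<|a|\leq C/h}\frac{\Lambda^2p^2}{h^2|a|^2}\Big)\ll\Lambda^2M^dp^2\ln N.
\]

\emph{(c)} Now $m=(m_1,\dots,m_d)$ and $\ell=d+1$. Put $m_\ell=0$ and
\[
\bar m=\sum_jt_jm_j,\qquad\sigma^2=\sum_jt_j(m_j-\bar m)^2,
\]
so that $\sigma\asymp M$. By the Cauchy--Schwarz inequality, $H(m;0,\hat s,t)=\sigma\sqrt{\hat s_1\hat s_2}$. Differentiating in $t_j$ gives
\[
\omega_j=\phi(m_j)-\phi(m_\ell)+O(\kappa^2M),\qquad
\phi(n)=\hat s_1n+\frac{\kappa\sqrt{\hat s_1\hat s_2}}{2\sigma}(n-\bar m)^2 .
\]
As $\kappa^2M\leq y^2\mu$, the event $\|\omega\|\leq\lambda\mu$ implies
\begin{equation}\label{eq:sym}
\|\phi(m_i)-\phi(m_j)\|\ll\Lambda\mu\qquad\text{for all }i,j\leq\ell.
\end{equation}
This condition and the value of $\sigma$ are unchanged if the columns are relabeled or an integer is added to all $m_j$. At the cost of a factor $\ell$ we may therefore count only vectors with $m_\ell=0$, $\sigma\asymp M$ and $|m_1-\bar m|\geq\sigma$.

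The conditions \eqref{eq:sym} are coupled through $\sigma$ and $\bar m$. To separate them, first replace the variable $m_1$ by $r=\lceil\sigma\rceil\asymp M$. As a function of $m_1$, the quantity $\sigma$ is convex with derivative $t_1(m_1-\bar m)/\sigma$. This derivative has absolute value at least $\delta$ at the vectors we count. Hence $r,m_2,\dots,m_d$ leave $O(1)$ choices for $m_1$.

Next absorb $\bar m$ into the average over $\hat s_1$. Let $c_0$ be the value of $\sqrt{\hat s_1\hat s_2}/2$ at one counted point of the cube, and put
\[
\rho=c_0\kappa/r\asymp yh/M,\qquad u=\hat s_1-2\rho\bar m.
\]
Replacing the leading coefficient of $\phi$ by $\rho$ changes each $\phi(m_j)$ by $O(\kappa hM+\kappa)=O(y\mu)$. So \eqref{eq:sym} implies that $m_2,\dots,m_d$ all lie in
\[
\mathcal A(u,r)=\{n\in\mathbb Z:\ |n|\leq CM,\ \|un+\rho n^2\|\leq\mu'\},\qquad\mu'=C'\Lambda\mu .
\]
Since $M/N\leq\mu$, we can choose $C'$ so that this remains true when $u$ is moved by at most $1/N$, the spacing of the values of $\hat s_1$. All these $u$ lie in an interval $J$ of length $O((1+y)h)$ that does not depend on $m$. Consequently
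\begin{equation}\label{eq:moment}
\sum_m\pi_\lambda(m)\ll\sum_{r\asymp M}\frac1h\int_J|\mathcal A(u,r)|^{d-1}\,du .
\end{equation}

For $n\neq0$, the set of $u\in J$ with $n\in\mathcal A(u,r)$ has measure $\ll\mu'/|n|+\mu'|J|$. Summing over $n$, with $n=0$ included, gives
\begin{equation}\label{eq:first}
\frac1h\int_J|\mathcal A(u,r)|\,du\ll(1+y)(1+M\mu')+\frac{\mu'}h\ln(2M)\ll\Lambda^2Mp\ln(2M).
\end{equation}

We also need a bound for each $u$. Van der Corput's second derivative test \cite[Theorem 2.2]{GK} gives, for $j\geq1$,
\[
\sum_{|n|\leq CM}e\big(j(un+\rho n^2)\big)\ll M(j\rho)^{1/2}+(j\rho)^{-1/2}.
\]
Suppose $\mu'\leq1/2$ and put $D=\lfloor1/(2\mu')\rfloor$. The indicator of $\|x\|\leq\mu'$ is at most a constant times the normalized Fej\'er kernel $D^{-1}\sum_{|j|<D}(1-|j|/D)e(jx)$. Therefore
\begin{equation}\label{eq:sup}
|\mathcal A(u,r)|\ll M\mu'+M(\rho/\mu')^{1/2}+(\mu'/\rho)^{1/2}\ll\Lambda(1+y^{-1/2})Mp^{1/2}.
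\end{equation}
For the last step, the three terms are $\ll\Lambda Mp$, $\ll M^{1/2}$ and $\ll(\Lambda M(1+hM)/y)^{1/2}$. If $\mu'>1/2$, then \eqref{eq:sup} is trivial.

In \eqref{eq:moment}, use \eqref{eq:sup} for $d-2$ factors and \eqref{eq:first} for the remaining one. There are $O(M)$ values of $r$, and (c) follows.

\section*{Proof of the lower bounds}

\emph{Theorem \ref{thm:order}(a).} Apply Poisson summation to $w\exp(-\theta T/2)$ for a fixed $\theta>0$. All derivatives of this function are $\ll\exp(-c|z|^2)$, so the nonzero frequencies have a negligible sum. Hence $E\exp(-\theta T_f/2)$ is given by the right side of \eqref{eq:laplace}, with coefficients at $(s,t)$. On $\Omega_\delta$ we have $c_1\geq18$, while $c_2$ and $c_3$ are bounded. For a sufficiently small fixed $u$ we obtain
\[
\Delta_N(T_f)\geq|E\exp(-\theta T_f/2)-u^{d/2}|\gg1/N .
\]

\emph{Theorems \ref{thm:order}(b) and \ref{thm:exp}(b).} Let $us$ and $vt$ be integer vectors, with $u,v$ coprime, and put $q_{ij}=s_it_j$. Call $m\in\mathbb Z^d\setminus\{0\}$ \emph{resonant} if all the numbers $\sum_im_{ij}s_i$ and $\sum_jm_{ij}t_j$ are integers. In that case $\langle m,q\rangle\in u^{-1}\mathbb Z\cap v^{-1}\mathbb Z=\mathbb Z$. Every nonzero element of $uv\mathbb Z^d$ is resonant. The function $H_0(m)=H(m;0,s,t)$ is a Euclidean norm. Let $\nu$ be its value at some resonant vector.

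Let $\psi$ be a smooth probability density supported in $[y_0,2y_0]$, where $y_0>0$ is chosen below, and put
\[
Z_N=\int\Pr(T_f\leq y^2)\,\psi(y)\,e(-\nu y/h)\,dy .
\]
The same integral with $F_d(y^2)$ or $\Psi_N(y^2)$ in place of the probability is negligible. So it suffices to prove $|Z_N|\gg h^{(d+1)/2}$.

Use \eqref{eq:poisson} with $\Xi(r)=\int_r^\infty\psi(y)e(-\nu y/h)\,dy$. Its derivatives of order $j$ are $O(h^{-j})$, so up to a negligible error
\[
Z_N=\sum_{|m|\leq N}\int I_m(y)\psi(y)e(-\nu y/h)\,dy .
\]
We may restrict the margins to $|\hat s-s|+|\hat t-t|\leq N^{-1/3}$. The term $m=0$ is negligible because $I_0$ has bounded derivatives on $[y_0,2y_0]$.

For $m\neq0$ apply \eqref{eq:sp} to the body $yK$ with $g=w$ and $\xi=m/h$, treating $y$ as one more parameter. For given margins the two phases have $y$-derivatives
\[
h^{-1}\big(\pm H_0(m)-\nu+O(N^{-1/3}|m|)\big),
\]
and their higher derivatives are $O(|m|/h)$. The first derivative is $\gg|m|/h$ in absolute value unless the sign is plus and $H_0(m)=\nu$. By integration by parts, only these finitely many terms remain.

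Fix such an $m$, and put $U=(\hat s-s)/h$ and $W=(\hat t-t)/h$. These converge in distribution to independent centered Gaussian vectors $U_\infty,W_\infty$. For bounded $U,W$, Taylor's formula gives
\[
N\Theta(m,\hat s,\hat t)-\frac{\nu y}h
=\Big[\sum m_{ij}(R_it_j+s_iS_j)-N\langle m,q\rangle\Big]+\sum m_{ij}U_iW_j+y\,l_m(y,U,W)+o(1),
\]
where the linear form $l_m$ is the differential of $H(m;\cdot)$ at $(0,s,t)$. By \eqref{eq:lead}, the amplitude converges uniformly to $e(-(d+1)/8)$ times a positive function of $y$.

If $m$ is not resonant, increasing a suitable coordinate of $(R,S)$ by one adds a fixed noninteger to the bracket. This shift changes the law of $(R,S)$ by $o(1)$ in total variation, and it changes $(U,W)$ by $O(h)$. So the expectation over the margins tends to zero.

If $m$ is resonant, the bracket is an integer. The expectation of the phase factor then tends to
\[
E\,e\Big(\sum m_{ij}U_{\infty,i}W_{\infty,j}+y\,l_m(y,U_\infty,W_\infty)\Big).
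\]
This is continuous in $y$. It is positive at $y=0$, because given $U_\infty$ it is a value of a centered Gaussian characteristic function. Choose $y_0$ so small that these finitely many limits have positive real part on $[0,2y_0]$. At least one resonant term is present, so $h^{-(d+1)/2}e((d+1)/8)Z_N$ converges to a number with positive real part. This proves both lower bounds.

For the statistic $T_f^b$ the radius $y$ is multiplied, given the margins, by a constant $1+O(1/N)$. The discarded terms remain negligible, and the remaining phases change by $O(h)$. The limit is therefore the same.

\section*{Proof of Theorem \ref{thm:order}(c)}

The lower bound is part (a). Since $d\leq2$ we have $k=2$. By the Borel--Cantelli lemma, almost every $s_1$ satisfies $\|ns_1\|\gg n^{-1-\varepsilon}$ for all $n\geq1$ and every $\varepsilon>0$. Constants may now depend on $s_1$. Take $\eta=1/N$ in Lemma \ref{lem:smooth}, so that $M\leq N^{1/2+\varepsilon}$.

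With $B$ large in Lemma \ref{lem:res}, we may discard $\lambda>N^\varepsilon$ and the event $|\hat s_1-s_1|>N^\varepsilon h$ at a total cost $O(1/N)$. As $\omega_j=m_j\hat s_1+O(\kappa M)$, a frequency then contributes only if $\|m_js_1\|\ll N^\varepsilon hM$ for all $j$.

The points $ns_1$ with $|n|\leq2M$ are separated modulo $1$ by $\gg M^{-1-\varepsilon}$. Hence $O(N^{2\varepsilon}hM^2)$ nonzero values of $m_j$ satisfy this condition, and $O((N^{2\varepsilon}hM^2)^d)$ nonzero vectors $m$ contribute. For each of them Lemma \ref{lem:count}(a) gives $\pi_\lambda(\pm m)\ll\lambda N^{2\varepsilon}/M$. The block therefore contributes at most
\[
N^{O(\varepsilon)}\Big(\frac hM\Big)^{\frac{d+1}2}\frac{(hM^2)^d}M=N^{O(\varepsilon)}h^2(hM)^{\frac{3(d-1)}2}\leq N^{-1+O(\varepsilon)} .
\]
There are $O(\ln N)$ blocks, and $\varepsilon$ is arbitrary.

\end{document}
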